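\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\To}{\rightrightarrows}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\skel}{\operatorname{skel}}
\newcommand{\cco}{\overline{\operatorname{conv}}^{\,\mathrm{w*}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\begin{document}
\title{\sffamily When is the normal cone needed to reconstruct\\ a maximally monotone operator from the interior?}
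\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Let $A$ be a maximally monotone operator on a real Banach space, and suppose that its domain has nonempty interior. Borwein and Yao wrote each value of $A$ as a normal cone plus the weak$^*$ closed convex hull of limits of interior values. We show that, with limits taken from the whole interior, the normal cone can be omitted everywhere if and only if the domain contains only a meagre part of its boundary. In general we find the least operator with closed graph and convex cones as values that can replace the normal cone. It depends on the domain alone. We give applications to maximality and to uniqueness of extensions. We also answer a question of Borwein and Yao: every infinite-dimensional Banach space carries a subdifferential that has a norm $\times$ weak$^*$ closed graph but fails property (Q).
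\end{abstract}

\section{Introduction}

Throughout, $X\neq\{0\}$ is a real Banach space with dual $X^*$ and closed unit ball $B_X$, and $B_\delta(x):=x+\delta B_X$. We write $\cco$ for the weak$^*$ closed convex hull in $X^*$, and $N_C$ for the normal cone operator of a convex set $C$. An operator $A:X\To X^*$ is \emph{monotone} if $\scal{x-y}{x^*-y^*}\geq0$ for any two points $(x,x^*)$, $(y,y^*)$ of its graph $\gra A$. It is \emph{maximally monotone} if, moreover, no larger graph is monotone. Inclusions between operators refer to their graphs. We call an operator \emph{closed} if its graph is norm $\times$ weak$^*$ closed.

Unless we say otherwise, \emph{$A$ is maximally monotone and $\inte\dom A\neq\varnothing$}. We put
\[
\Omega:=\inte\dom A,\qquad C:=\overline{\dom A},\qquad \Gamma:=C\setminus\Omega .
\]
As in \cite{BY}, for $S\subseteq\dom A$ the graph of $A_S$ is the norm $\times$ weak$^*$ closure of $\gra A\cap(S\times X^*)$, and
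\[
\widehat{A_S}(x):=\bigcap_{\varepsilon>0}\cco A\big(S\cap B_\varepsilon(x)\big),\qquad
\widehat A(x):=\bigcap_{\varepsilon>0}\cco A\big(B_\varepsilon(x)\big).
\]
These definitions make sense for any operator. Cesari's \emph{property (Q)} amounts to the equality $\widehat A=A$.

Borwein and Yao \cite[Theorem~4.7]{BY} proved that, for every dense subset $S$ of $\Omega$,
\begin{equation}\label{e:BY}
Ax=\cco A_S(x)+N_C(x),\qquad\forall x\in X.
\end{equation}
The finite-dimensional precursors are \cite[Theorem~25.6]{RockCA} and \cite[Theorem~12.67]{RW}. In reflexive spaces, Nguyen and Khanh \cite[Corollary~4.1]{NK} reduced the first summand to directional limits of a selection. All these formulas retain the whole normal cone, and some such term is needed, as $A=N_C$ shows \cite[Example~5.1]{BY}. However, the first summand may be unbounded and may already contain the normal directions. This leads to our question.

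\begin{quote}
\emph{For which operators can the normal cone be deleted from \eqref{e:BY}, and how much of it is needed for the others?}
\end{quote}

For $S=\Omega$ the answer depends only on the set $\dom A$. Let
\[
G:=\text{the interior of $\Gamma\cap\dom A$ relative to $\Gamma$},\qquad
K(x):=\cco\big[(N_C)_G(x)\cup\{0\}\big].
\]
We prove in Theorem~\ref{t:cone} that
\begin{equation}\label{e:main}
Ax=\cco A_\Omega(x)+K(x),\qquad\forall x\in X,
\end{equation}
and that $K$ is the least closed operator with convex cones as values for which this holds. The cone can be deleted everywhere exactly when $\Gamma\cap\dom A$ is meagre in $\Gamma$ (Theorem~\ref{t:crit}). In that case every extreme point, edge and extreme ray of $Ax$ consists of limits of interior values. This can happen in the plane when $\dom A$ is a disc containing almost every point of its boundary circle.

Formula \eqref{e:main} can fail if $\Omega$ is replaced by a dense subset. It survives for subsets that meet every continuous hypersurface in $\Omega$. More generally, a subset of $\dom A$ that meets all surfaces of codimension at most $k$ in $\dom A$ recovers all faces of $Ax$ of dimension at most $k$ (Theorem~\ref{t:skel}).

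The method is to apply Minty's parametrization \cite{Minty} in finitely many directions, and the usual minimal cusco argument \cite[Chapter~7]{Phelps} in the remaining ones. The link between $k$-dimensional values and surfaces of codimension $k$ is familiar from the work of Zaj\'{\i}\v{c}ek \cite{Zaj}. Closest in spirit to Theorem~\ref{t:skel} is the result of Albano and Cannarsa \cite{AC} that a singularity of a semiconcave function propagates when some boundary point of the superdifferential is not a limit of gradients.

Section~\ref{s:pre} records the known results that we use. Section~\ref{s:bd} contains the boundedness estimates. The structure theorems and their corollaries are proved in Section~\ref{s:main}. Section~\ref{s:ex} gives limiting examples, the last of which answers the question, raised in \cite[Section~5]{BY}, whether $\widehat A$ can differ from $A$ for a closed maximally monotone operator.

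\section{Preliminary results}\label{s:pre}

A maximally monotone operator has weak$^*$ closed convex values, and its graph contains the norm $\times$ weak$^*$ limits of its bounded nets. Also $A=A+N_C$. We use these facts, the maximality of subdifferentials and the Banach--Alaoglu theorem without further comment.

\begin{fact}[Rockafellar]\label{f:R}
\emph{(See \cite[Theorem~1]{Rock69}.)} The set $C$ is convex, $\Omega=\inte C$, and $A$ is locally bounded at every point of $\Omega$.
\end{fact}

\begin{fact}[Coercivity]\label{f:co}
\emph{(See \cite[Fact~3.1]{BY}.)} For each $x_0\in\Omega$ there are $\delta,M>0$ with $B_\delta(x_0)\subseteq\dom A$ and
\[
\delta\|y^*\|\leq\scal{y-x_0}{y^*}+(\|y-x_0\|+\delta)M,\qquad\forall(y,y^*)\in\gra A.
\]
\end{fact}

\begin{fact}[Voisei; Borwein--Yao]\label{f:BY}
\emph{(See \cite{Voisei} and \cite[Proposition~4.2 and Theorem~4.12]{BY}.)} The operator $A$ is closed and $\widehat A=A$. If $S$ is a dense subset of $\Omega$, $x\in\dom A$ and $v\in\Omega-x$, then $\sup\scal{v}{Ax}$ is attained at a point of $A_S(x)$. In particular, $\dom A_S=\dom A$.
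\end{fact}

The next fact is contained in \cite[Lemma~3 and Proposition~14]{Voisei}. We include a direct proof.

\begin{fact}[Finite-dimensional sections]\label{f:sec}
Let $y_0\in\Omega$ and let $F$ be a finite-dimensional subspace of $X$. Then the operator $F\To F^*$, $s\mapsto\{y^*|_F\mid y^*\in A(y_0+s)\}$, is maximally monotone.
\end{fact}

\begin{proof}
Monotonicity is clear. Let $(s,\xi)\in F\times F^*$ be monotonically related to the graph, and put $z:=y_0+s$. Then
\begin{equation}\label{e:sec}
\scal{s}{y^*}\leq\scal{s}{\xi},\qquad\forall t\in[0,1[,\ \forall y^*\in A(y_0+ts).
\end{equation}
Suppose that $z\notin\Omega$, and let $p$ be the point where $[y_0,z]$ meets $\Gamma$. By \eqref{e:sec} and Fact~\ref{f:co}, $A$ is bounded on $[y_0,p[$, so $p\in\dom A$. A nonzero element of $N_C(p)$ is positive at $s$. Hence $\sup\scal{s}{Ap}=+\infty$, and \eqref{e:sec} forces $p=z$. Thus $z\in\dom A$ in all cases.

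The convex set $(Az)|_F$ is closed, by Fact~\ref{f:co} with $x_0=y_0$. If it does not contain $\xi$, there is $v\in F$ with $\sup\scal{v}{Az}<\scal{v}{\xi}$. Then $v$ is nonpositive on $N_C(z)$, so it is tangent to $C$ at $z$. We have $-s\in\Omega-z$ and $\sup\scal{-s}{Az}<+\infty$. Replacing $v$ by a positive multiple of $v-\eta s$ with $\eta>0$ small, we may assume that $z+v\in\Omega$. For $0<t<1$, every $y^*\in A(z+tv)$ satisfies $\scal{v}{y^*}\geq\scal{v}{\xi}$. These functionals are bounded, by Fact~\ref{f:co} with $x_0=z+v$. A weak$^*$ cluster point as $t\downarrow0$ lies in $Az$ and contradicts the choice of $v$.
\end{proof}

\section{Boundedness along the boundary and along surfaces}\label{s:bd}

Let $R$ be the set of points $z\in\Gamma$ such that $A(\Omega\cap B_r(z))$ is bounded for some $r>0$.

\begin{lemma}[Boundedness from inside]\label{l:R}
The set $R$ is a relatively open dense subset of $G$, and $(\Gamma\cap\dom A)\setminus R$ is meagre in $\Gamma$.
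\end{lemma}

\begin{proof}
Clearly $R$ is open in $\Gamma$. By weak$^*$ compactness $R\subseteq\dom A$, so $R\subseteq G$. The sets
\[
D_n:=\{z\in\Gamma\mid Az\cap nB_{X^*}\neq\varnothing\}
\]
are closed and their union is $\Gamma\cap\dom A$. We claim that every $z$ in the relative interior of $D_n$ in $\Gamma$ belongs to $R$.

Translate so that $0\in\Omega$, and let $\mu$ be the gauge of $C$. It is continuous and $\mu(z)=1$. For $y\in\Omega$ near $z$ we have $0<\mu(y)<1$ and $y/\mu(y)\in D_n$. Monotonicity between $y$ and $y/\mu(y)$ gives $\scal{y}{y^*}\leq n\|y\|$ for all $y^*\in Ay$. Fact~\ref{f:co} now proves the claim.

Thus $(\Gamma\cap\dom A)\setminus R$ is covered by the relative boundaries of the $D_n$, and is meagre. The set $G\setminus\overline R$ is open and meagre in the complete metric space $\Gamma$, hence empty.
\end{proof}

A \emph{surface of codimension $k$} is a set
\[
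\Sigma=\{w+\sigma(w)\mid w\in U\},
\]
where $X=W\oplus F$ with $W$ closed and $\dim F=k$, the set $U$ is nonempty and open in $W$, and $\sigma:U\to F$ is continuous. Translates of surfaces are surfaces. We say that $S\subseteq D$ is \emph{$k$-dense in $D$} if $S$ meets every surface of codimension at most $k$ that is contained in $D$. Since $U$ may be shrunk, the parameters $w$ with $w+\sigma(w)\in S$ are then dense in $U$. For open $D$, $0$-density is ordinary density.

\begin{lemma}[Hypersurfaces in the domain]\label{l:hyp}
If $S$ is $1$-dense in $\Omega$ and $P$ is a dense subset of $G$, then $S\cup P$ is $1$-dense in $\dom A$.
\end{lemma}

\begin{proof}
Let $\Sigma\subseteq\dom A$ be a surface of codimension at most one. If $\Sigma$ meets $\Omega$, then a piece of it is a surface in $\Omega$, and so meets $S$. Otherwise $\Sigma\subseteq\Gamma$. As $\Gamma$ has no interior in $X$, we can write $X=W\oplus\RR e$ and $\Sigma=\{w+\theta(w)e\mid w\in U\}$.

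The projection of $\Omega$ to $W$ is dense in that of $C$, so it meets $U$. Take $w_0\in U$ and $t_0\in\RR$ with $w_0+t_0e\in\Omega$. Changing the sign of $e$ if necessary, we have $t_0<\theta(w_0)$. The set
\[
U':=\{w\in U\mid w+t_0e\in\Omega,\ t_0<\theta(w)\}
\]
is nonempty and open. A ray starting in $\Omega$ meets $\Gamma$ at most once. Hence $\Gamma\cap\{w+te\mid w\in U',\ t>t_0\}$ is a nonempty relatively open subset of $\Gamma$ contained in $\Sigma$. It lies in $G$, and therefore meets $P$.
\end{proof}

Although $A$ is unbounded near each point of $\Gamma$, every point of its graph lies on a bounded piece of the graph sitting over a surface. Fix $(x,x^*)\in\gra A$ and a finite-dimensional subspace $F$ with
\begin{equation}\label{e:F}
(x+F)\cap\Omega\neq\varnothing .
\end{equation}
Choose a closed complement $W$ of $F$ and a Euclidean norm $|\cdot|$ on $F$, with Riesz map $J:F\to F^*$. For $w\in W$, consider the following problem in the unknowns $(s,y^*)\in F\times X^*$:
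\begin{equation}\label{e:P}
y^*\in A(x+w+s),\qquad (y^*-x^*)|_F+Js=0 .
\end{equation}

\begin{proposition}[Partial resolvents]\label{p:res}
Let $U$ be a sufficiently small open ball about $0$ in $W$.
\begin{enumerate}
\item Problem \eqref{e:P} is solvable for every $w\in U$, and the components $y^*$ of all these solutions form a bounded set. The component $s=\sigma(w)$ is unique, $\sigma$ is continuous, and $\sigma(0)=0$.
\item Let $U_0$ be a dense subset of $U$, and choose a solution $(\sigma(w),y^*(w))$ for each $w\in U_0$. Put
\[
\Lambda:=\bigcap_{\varepsilon>0}\overline{\{y^*(w)\mid w\in U_0,\ \|w\|<\varepsilon\}}^{\,\mathrm{w*}} .
\]
Then $Ax\cap(x^*+F^\perp)=\cco\Lambda$, and $\Lambda$ contains every extreme point of this set.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take $s_0\in F$ with $x_0:=x+s_0\in\Omega$, and take $\delta,M$ from Fact~\ref{f:co}. Let the radius of $U$ be at most $\delta/2$. For $w\in U$, the affine space $x+w+F$ contains the point $x_0+w$ of $\Omega$. So \eqref{e:P} is solvable, by Fact~\ref{f:sec} and Minty's theorem \cite{Minty} in $F$. For any solution, Fact~\ref{f:co} gives
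\[
\tfrac\delta2\|y^*\|\leq\scal{s-s_0}{x^*}-\scal{s-s_0}{Js}+(\|s-s_0\|+2\delta)M .
\]
The right side is $-|s|^2+O(1+|s|)$, so it is bounded above on $F$. Thus $\|y^*\|\leq\rho$ for a constant $\rho$. If $(s_i,y_i^*)$ is a solution at $w_i$ for $i=1,2$, then monotonicity yields
\begin{equation}\label{e:mon}
|s_1-s_2|^2\leq\scal{w_1-w_2}{y_1^*-y_2^*}\leq2\rho\|w_1-w_2\| .
\end{equation}
Since $(0,x^*)$ is a solution at $w=0$, this proves (i).

(ii) Put $H:=Ax\cap(x^*+F^\perp)$. The set $\Lambda$ is nonempty and weak$^*$ compact. Since $A$ is closed and $\sigma(w)\to0$ as $w\to0$, we have $\Lambda\subseteq H$, and so $\cco\Lambda\subseteq H$.

Conversely, let $z^*\in H$ and $v\in W$. Choose $w_n\in U_0$ with $nw_n\to v$. As $(0,z^*)$ is a solution at $w=0$, \eqref{e:mon} gives $\scal{nw_n}{y^*(w_n)-z^*}\geq0$. A weak$^*$ cluster point $u^*$ of the bounded sequence $(y^*(w_n))$ lies in $\Lambda$ and satisfies $\scal{v}{u^*-z^*}\geq0$. Because $u^*-z^*\in F^\perp$, the same inequality holds for every vector in $v+F$. No element of $X$ therefore strictly separates $z^*$ from $\Lambda$, and $z^*\in\cco\Lambda$. The last assertion is Milman's converse to the Krein--Milman theorem.
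\end{proof}

The case $F=\{0\}$ is the classical minimality of $A$ on $\Omega$ \cite[Theorem~7.9]{Phelps}. We need it in the following form.

\begin{corollary}\label{c:min}
Let $T\subseteq A$ be closed with convex values, and let $\Omega\subseteq\dom T$. Then $T=A$ on $\Omega$, and $\cco A_\Omega(x)\subseteq Tx$ for all $x\in X$.
\end{corollary}

\begin{proof}
For $x\in\Omega$, apply Proposition~\ref{p:res} with $F=\{0\}$ and $y^*(w)\in T(x+w)$. This gives $Ax\subseteq Tx$. The second assertion follows because $T$ is closed with convex values.
\end{proof}

\section{Structure with and without the normal cone}\label{s:main}

For a convex set $D\subseteq X^*$, let $\skel_kD$ be the set of $x^*\in D$ for which the linear space
\[
L(x^*):=\{d^*\in X^*\mid x^*\pm\varepsilon d^*\in D\text{ for some }\varepsilon>0\}
\]
has dimension at most $k$. This is the union of the faces of $D$ of dimension at most $k$.

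\begin{theorem}[Reconstruction of faces]\label{t:skel}
Let $A$ be maximally monotone with $\inte\dom A\neq\varnothing$. Let $k\geq1$, and let $S$ be $k$-dense in $\dom A$. Then
\[
Ax=\cco A_S(x)\quad\text{and}\quad\skel_k(Ax)\subseteq A_S(x),\qquad\forall x\in X.
\]
If $S$ is $k$-dense in $\dom A$ for every $k$, then $A=A_S$.
\end{theorem}

\begin{proof}
Since $A$ is closed, $\cco A_S(x)\subseteq Ax$. Let $x^*\in Ax$, and let $F$ satisfy \eqref{e:F} with $\dim F\leq k$. The surface $\{x+w+\sigma(w)\mid w\in U\}$ of Proposition~\ref{p:res} lies in $\dom A$. We may thus take $U_0:=\{w\in U\mid x+w+\sigma(w)\in S\}$, and then $\Lambda\subseteq A_S(x)$. It remains to choose $F$.

If $F$ is spanned by one element of $\Omega-x$, we obtain $x^*\in\cco A_S(x)$.

Suppose that $x^*\in\skel_k(Ax)$. No nonzero functional vanishes on the open set $\Omega-x$. So there are between $1$ and $k$ elements of $\Omega-x$ whose span $F$ satisfies $L(x^*)\cap F^\perp=\{0\}$. Then $x^*$ is an extreme point of $Ax\cap(x^*+F^\perp)$, and hence $x^*\in A_S(x)$.

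Finally, if every $k$ is allowed, then $A_S(x)$ meets $x^*+F^\perp$ for every finite-dimensional $F$. As $A_S(x)$ is weak$^*$ closed, it contains $x^*$.
\end{proof}

To use interior values only, we must replace the values on the boundary by normal vectors. For $P\subseteq\Gamma$ put
\[
Q_P(x):=(N_C)_P(x)\cup\{0\},\qquad K_P(x):=\cco Q_P(x),
\]
so that $K=K_G$. The operator $Q_P$ is closed and its values are cones. Fact~\ref{f:BY}, applied to $N_C$, shows that $K_P(x)\subseteq N_C(x)$ for $x\in C$. Also $K_P(x)=\{0\}$ for $x\notin\overline P$.

\begin{lemma}\label{l:K}
The operator $K_P$ is closed for every $P\subseteq\Gamma$.
\end{lemma}

\begin{proof}
Let $u^*\notin K_P(x)$. Take a ball $B_\delta(x_0)\subseteq C$ and put $e:=x-x_0$. Every $n^*\in N_C(y)$ satisfies $\scal{y-x_0}{n^*}\geq\delta\|n^*\|$, so
\begin{equation}\label{e:n}
\scal{e}{n^*}\geq\tfrac\delta2\|n^*\|,\qquad\forall y\in B_{\delta/2}(x),\ \forall n^*\in Q_P(y).
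\end{equation}
Choose $v\in X$ that is nonpositive on $K_P(x)$ and positive at $u^*$. Then choose $\eta>0$ with $\scal{v-\eta e}{u^*}>0$. It suffices to show that $v-\eta e$ is nonpositive on $Q_P(y)$, and hence on $K_P(y)$, for all $y$ near $x$.

If this fails, there are $y_j\to x$ and $n_j^*\in Q_P(y_j)$ with $\scal{v-\eta e}{n_j^*}>0$. By \eqref{e:n} we may normalize so that $\scal{e}{n_j^*}=1$, and then $(n_j^*)$ is bounded. A weak$^*$ cluster point $n^*$ lies in $Q_P(x)$ and has $\scal{v}{n^*}\geq\eta$, a contradiction.
\end{proof}

We can now prove the main result.

\begin{theorem}[The least cone]\label{t:cone}
Let $A$ be maximally monotone with $\inte\dom A\neq\varnothing$, and let $S$ be $1$-dense in $\Omega$, for instance $S=\Omega$.
\begin{enumerate}
\item We have $Ax=\cco A_S(x)+K(x)$ for every $x\in X$.
\item Let $K':X\To X^*$ be a closed operator whose values are convex cones containing $0$. If $Ax=\cco A_S(x)+K'(x)$ for every $x\in X$, then $K\subseteq K'$.
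\item We have $K=K_P$ for every dense subset $P$ of $G$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1.} Let $P$ be a dense subset of $G$. We show that
\begin{equation}\label{e:KP}
Ax=\cco A_S(x)+K_P(x),\qquad\forall x\in X.
\end{equation}
The inclusion $\supseteq$ follows from $A_S\subseteq A=A+N_C$.

Let $x^*\in Ax$. Take $x_0\in\Omega\setminus\{x\}$ and $\delta,M$ as in Fact~\ref{f:co}. Apply Proposition~\ref{p:res} with $e:=x-x_0$ and $F:=\RR e$. Write $y(w):=x+w+\sigma(w)$, and take $U$ so small that $\|y(w)-x\|\leq\delta/2$ on $U$. By Lemma~\ref{l:hyp},
\[
U_0:=\{w\in U\mid y(w)\in S\cup P\}
\]
is dense in $U$. For each $w\in U_0$ we choose a solution of \eqref{e:P} of the form
\begin{equation}\label{e:split}
y^*(w)=a^*(w)+n^*(w),\quad a^*(w)\in A_S(y(w)),\quad n^*(w)\in Q_P(y(w)),
\end{equation}
with $\scal{e}{n^*(w)}\geq0$, as follows.

If $y(w)\in S$, take any solution and $n^*(w)=0$. Suppose that $y:=y(w)\in P$, and let $(\sigma(w),y^*)$ be any solution. Since $y-e\in\Omega$, Fact~\ref{f:BY} provides $a^*\in A_S(y)$ with $\scal{e}{a^*}\leq\scal{e}{y^*}$. The cone $N_C(y)$ has nonzero elements, and they are positive at $e$. Hence some $n^*\in N_C(y)$ satisfies $\scal{e}{a^*+n^*}=\scal{e}{y^*}$. Then $a^*+n^*$ lies in $Ay$ and agrees with $y^*$ on $F$, so it gives a solution as required.

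The functionals $y^*(w)$ are bounded. By Fact~\ref{f:co},
\[
\tfrac\delta2\|a^*(w)\|\leq\scal{e}{a^*(w)}+(\|e\|+2\delta)M\leq\scal{e}{y^*(w)}+(\|e\|+2\delta)M .
\]
So both summands in \eqref{e:split} are bounded. Since $A_S$ and $Q_P$ are closed, passing to subnets shows that $\Lambda\subseteq\Lambda_1+\Lambda_2$ for bounded sets $\Lambda_1\subseteq A_S(x)$ and $\Lambda_2\subseteq Q_P(x)$. The set $\cco\Lambda_1+\cco\Lambda_2$ is convex and weak$^*$ compact. It therefore contains $\cco\Lambda$, and hence $x^*$. This proves \eqref{e:KP}, and (i) is the case $P=G$.

\emph{Step 2.} Let $K'$ be as in (ii). We show that $K_R\subseteq K'$. Let $z\in R$, $n^*\in N_C(z)$ and $z^*\in Az$. For $j\geq1$ write
\[
z^*+jn^*=b_j^*+c_j^*,\qquad b_j^*\in\cco A_S(z),\quad c_j^*\in K'(z).
\]
Since $z\in R$, the $b_j^*$ are bounded. Thus $c_j^*/j\to n^*$ and $n^*\in K'(z)$. As $K'$ is closed with convex values containing $0$, we get $K_R\subseteq K'$. By Step~1 and Lemma~\ref{l:K} this applies to $K'=K_P$, so $K_R\subseteq K_P\subseteq K$.

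\emph{Step 3.} To finish (ii) and (iii), we show that $K\subseteq K_R$. By Lemma~\ref{l:R}, $P':=R\cup(\Gamma\setminus G)$ is dense in $\Gamma$. Apply Step~1 to the operator $N_C$, whose domain contains all of $\Gamma$ and which vanishes on $\Omega$. This gives $N_C(z)=K_{P'}(z)$ for $z\in C$. Near a point $z\in G$ the sets $P'$ and $R$ coincide, so $N_C(z)=K_R(z)$. Lemma~\ref{l:K} now yields $K_G\subseteq K_R$.
\end{proof}

In particular, when $S=\Omega$ the normal cone can be deleted from \eqref{e:BY} at every $x\notin\overline G$. It cannot be deleted at any point of the dense open subset $R$ of $G$.

\begin{theorem}[The category criterion]\label{t:crit}
Let $A$ be maximally monotone with $\inte\dom A\neq\varnothing$. The following are equivalent.
\begin{enumerate}
\item $\Gamma\cap\dom A$ is meagre in $\Gamma$.
\item $\Gamma\setminus\dom A$ is dense in $\Gamma$.
\item $Ax=\cco A_\Omega(x)$ for every $x\in X$.
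\item The only closed operator $T\subseteq A$ with convex values and $\dom T=\dom A$ is $A$.
\item $A=\widehat{A_S}$ for every dense subset $S$ of $\Omega$.
\item $A=\widehat{A_S}$ for some dense subset $S$ of $\Omega$.
\end{enumerate}
When they hold, $\skel_1(Ax)\subseteq A_\Omega(x)$ for every $x\in X$.
\end{theorem}

\begin{proof}
Condition (ii) says that $G=\varnothing$. By Lemma~\ref{l:R} and Baire's theorem, this is equivalent both to (i) and to $R=\varnothing$. Theorem~\ref{t:cone} gives (ii)$\Rightarrow$(iii), and Corollary~\ref{c:min} gives (iii)$\Rightarrow$(iv).

(iv)$\Rightarrow$(v): The operator $\widehat{A_S}$ has convex values. It is closed, since $\widehat{A_S}(y)\subseteq\cco A(S\cap B_\varepsilon(x))$ for all $y\in B_{\varepsilon/2}(x)$. Moreover $A_S\subseteq\widehat{A_S}\subseteq\widehat A=A$, so its domain is $\dom A$ by Fact~\ref{f:BY}.

Clearly (v)$\Rightarrow$(vi). If $z\in R$, then $\widehat{A_S}(z)$ is bounded while $Az=Az+N_C(z)$ is not. Hence (vi) implies $R=\varnothing$.

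Finally, if $G=\varnothing$, then $\Omega$ is $1$-dense in $\dom A$ by Lemma~\ref{l:hyp}, and Theorem~\ref{t:skel} applies.
\end{proof}

In infinite dimensions the convex hull may be superfluous as well.

\begin{corollary}[Density of the interior graph]
If $X$ is infinite-dimensional and $\Gamma\cap\dom A$ is contained in a $\sigma$-compact set $Z$, then $A=A_\Omega$.
\end{corollary}

\begin{proof}
For a surface $\Sigma$ with associated finite-dimensional space $F$, the set $\Sigma+F$ is open and nonempty, whereas $Z+F$ is meagre. So $\Sigma\not\subseteq Z$. Thus $\Omega$ is $k$-dense in $\dom A$ for all $k$, and Theorem~\ref{t:skel} applies.
\end{proof}

The maximality criteria of L\"ohne \cite{Lohne} in $\RR^n$ and of Voisei \cite{Voisei} in Banach space impose a normal cone condition at every boundary point of the domain; see also \cite{VV}. A dense subset of $G$ turns out to be enough.

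\begin{corollary}[A test for maximality]\label{c:max}
Let $T:X\To X^*$ be monotone and closed, with convex values. Suppose that $\Omega\subseteq\dom T\subseteq C$, where $\Omega$ is a nonempty open convex set with closure $C$ and boundary $\Gamma$. Let $P$ be a dense subset of the interior of $\Gamma\cap\dom T$ relative to $\Gamma$. Then $T$ is maximally monotone if and only if
\[
Tz+N_C(z)\subseteq Tz,\qquad\forall z\in P.
\]
In particular, $T$ is maximally monotone whenever $\Gamma\setminus\dom T$ is dense in $\Gamma$.
\end{corollary}

\begin{proof}
Necessity is clear. For sufficiency, let $A$ be a maximally monotone extension of $T+N_C$. Suppose that $q\in\dom A\setminus C$. A segment from $\Omega$ to $q$ meets $\Gamma$ at a point $p$, and $A$ is locally bounded at $p$ by Fact~\ref{f:R}. Since $T\subseteq A$ is closed, $p\in\dom T$. But then $Ap\supseteq Tp+N_C(p)$ is unbounded, a contradiction.

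Hence $\overline{\dom A}=C$ and $\inte\dom A=\Omega$. By Corollary~\ref{c:min} and \eqref{e:BY}, $\dom T=\dom A$ and $T=A$ on $\Omega\cup P$. Lemma~\ref{l:hyp} and Theorem~\ref{t:skel} give $Ax=\cco A_{\Omega\cup P}(x)\subseteq Tx$ for all $x$.
\end{proof}

Formula \eqref{e:BY} determines $A$ from its values on $S$ once $C$ is known; compare \cite[Corollary~4.2]{NK}. The next result does not assume that the competing operators have the same domain closure. Recall that a norm is \emph{locally uniformly rotund} if unit vectors $z,p_n$ with $\|z+p_n\|\to2$ satisfy $p_n\to z$.

\begin{corollary}[Natural boundaries]\label{c:ext}
Let $S$ be a dense subset of $\Omega$. If $\Gamma\cap\dom A$ is meagre in $\Gamma$, then $A$ is the only maximally monotone extension of $A|_S$. The converse holds when $C$ is the unit ball of an equivalent locally uniformly rotund norm.
\end{corollary}

\begin{proof}
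Let $B$ be a maximally monotone extension of $A|_S$. For $y\in\Omega$, local boundedness of $A$ and \eqref{e:BY} give $By\supseteq\cco A_S(y)=Ay$. So $B$ is closed by Fact~\ref{f:BY}, and $Bx\supseteq\cco A_\Omega(x)$ for all $x$. In the meagre case this means $B\supseteq A$, and hence $B=A$.

For the converse we may assume that $C=B_X$. If $\Gamma\cap\dom A$ is not meagre, there is $z\in R$. Let $M$ bound the norms of the elements of $A(\Omega\cap B_r(z))$. Choose $\eta\in\,]0,1[$ such that $\|p\|=1$ and $\|p+z\|\geq2-\eta$ imply $\|p-z\|<r$. Put $q:=(1+\eta)z$.

Let $y\in\Omega$ and $y^*\in Ay$. The segment $[y,q]$ leaves $B_X$ at a point $p$ with $\|p+q\|\geq2$, so $\|p-z\|<r$. Thus $]y,p[$ meets $\Omega\cap B_r(z)$, and monotonicity gives $\scal{q-y}{y^*}\leq M\|q-y\|\leq3M$. If $z^*$ is a unit functional with $\scal{z}{z^*}=1$, then $\scal{q-y}{z^*}\geq\eta$. Therefore $(q,3M\eta^{-1}z^*)$ is monotonically related to $A|_\Omega$. As $q\notin\dom A$, Zorn's lemma gives a second maximally monotone extension.
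\end{proof}

\section{Final examples}\label{s:ex}

We first show that the criterion cannot be expressed in terms of measure.

\begin{example}[Prescribed boundary values]
Let $X$ be a Hilbert space, and let $E$ be the union of an increasing sequence of closed subsets $E_n$ of the unit sphere. Put
\[
C_n:=\overline{\conv}\big(E_n\cup\tfrac n{n+1}B_X\big),\qquad f:=\sum_{n\geq1}d(\cdot,C_n).
\]
Then $f$ is proper, lower semicontinuous and convex, and $\dom\partial f=\inte B_X\cup E$. In $\RR^2$ we may take $E$ meagre and of full length in the circle. Then $\partial f$ has unbounded values at almost every boundary point, and still satisfies Theorem~\ref{t:crit}(iii). If $E$ is an arc, however short, it does not.
\end{example}

\begin{proof}
Clearly $f=+\infty$ off $B_X$. At a point of $C_m$, the function $f$ agrees with its continuous convex minorant $\sum_{n<m}d(\cdot,C_n)$, so it is subdifferentiable there.

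Let $\|x\|=1$ and $x\notin E$. Since $\scal{x}{u}=1-\frac12\|x-u\|^2$ for $u\in E_n$, we have $x\notin C_n$. The gradient of $d(\cdot,C_n)$ at $x$ is a unit vector $u_n$ with $\scal{x}{u_n}\geq\sup\scal{C_n}{u_n}\geq\frac12$. Each function $t\mapsto d(tx,C_n)$ is nondecreasing on $[0,1]$. Any $x^*\in\partial f(x)$ would thus satisfy
\[
\scal{x}{x^*}\geq\lim_{t\uparrow1}\frac{f(x)-f(tx)}{1-t}\geq\sum_{n\leq N}\scal{x}{u_n}\geq\frac N2
\]
for every $N$, which is impossible.
\end{proof}

\begin{example}[Density is not enough]
On the closed unit disc of $\RR^2$ let $h(x):=1-x_1-\sqrt{1-\|x\|^2}$. Let $f:=\max\{h,0\}$ on the disc and $f:=+\infty$ elsewhere, and put $A:=\partial f$. At each boundary point other than $e:=(1,0)$ we have $h>0$ and the radial slope is infinite. Hence $\dom A=\Omega\cup\{e\}$ and $G=\varnothing$.

The set $S:=\{x\in\Omega\mid h(x)\neq0\}$ omits only points of an ellipse, so it is open and dense in $\Omega$. On $S$ the gradient of $f$ is either $0$ or $\nabla h$. Now $\|\nabla h(x)\|\to\infty$ as $x\to e$, and $h<0$ on $]0,e[$. Therefore $A_S(e)=\{0\}$. By \eqref{e:BY} and Theorem~\ref{t:crit},
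\[
A_\Omega(e)=\widehat{A_S}(e)=Ae=[0,+\infty[\,\cdot\,e .
\]
So $1$-density cannot be weakened to density in Theorem~\ref{t:cone}(i).
\end{example}

\begin{example}[The dimension of the faces is sharp]
Let $Y$ be a closed subspace of codimension $k+1$, and let $A:=\partial d(\cdot,Y)$. The set $S:=X\setminus Y$ is $k$-dense in $X$, because $Y+F$ has no interior when $\dim F\leq k$. The value $A0$ is the unit ball of the $(k+1)$-dimensional space $Y^\perp$, and all values on $S$ lie in its unit sphere. Hence $A_S(0)=\skel_k(A0)\neq\skel_{k+1}(A0)$.
\end{example}

\begin{example}[Flat boundaries]
The converse in Corollary~\ref{c:ext} fails for general $C$. Take Rockafellar's function $f(x)=\max\{1-\sqrt{x_1},|x_2|\}$ on the half-plane $C=\{x_1\geq0\}$ \cite[Section~23]{RockCA}. The domain of $A:=\partial f$ is $C\setminus(\{0\}\times\,]{-1},1[)$, so $G\neq\varnothing$. Let $B$ be a maximally monotone extension of $A|_\Omega$. If $\dom B\not\subseteq C$, then $B$ is locally bounded at $0$, which gives $0\in\dom A$, a contradiction. So $\overline{\dom B}=C$. Then \eqref{e:BY} yields $A\subseteq B$, and $B=A$.
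\end{example}

We close by dropping the assumption that the domain has interior. One might hope that a closed graph would still let us recover an operator from convex combinations of its nearby values. Borwein and Yao asked whether $\widehat A$ and $A$ can differ in this situation. They can, and on a separable space $\widehat A$ can even be constantly equal to $X^*$. Markushevich bases were used in \cite{BFG} to build subdifferentials that are not closed. Here we index such a basis by a tree.

\begin{theorem}[A closed graph without property (Q)]\label{t:Q}
Let $Y$ be a separable infinite-dimensional closed subspace of $X$. There is a proper lower semicontinuous convex function $f$ on $X$ such that $\partial f$ is closed and
\[
\gra\widehat{\partial f}=Y\times X^* .
\]
In particular, $\widehat{\partial f}\neq\partial f$.
\end{theorem}

\begin{proof}
\emph{Step 1: the function.} Take a Markushevich basis $(b_n)_{n\geq0}$ of $Y$ with $\|b_n\|\leq2^{-n}$, and extend its coefficient functionals to $b_n^*\in X^*$. Thus the $b_n$ span a dense subspace of $Y$, and the $b_n^*$ are biorthogonal to them and separate the points of $Y$.

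Call $4m+1,\dots,4m+4$ the children of $m\geq0$, and write $\pi(n)$ for the parent of $n\geq1$. For $n\geq1$ put
\[
u_n:=b_n-b_{\pi(n)},\qquad
\gamma_n(t):=\begin{cases}\max\{t,0\},&n\text{ odd},\\ \min\{t,0\},&n\text{ even}.\end{cases}
\]
Then $\sum\|u_n\|<\infty$. For $x^*\in X^*$ define
\[
g(x^*):=\tfrac12\sum_{n\geq1}\gamma_n(\scal{u_n}{x^*})^2,\qquad
Tx^*:=\sum_{n\geq1}\gamma_n(\scal{u_n}{x^*})\,u_n\in Y .
\]
The function $g$ is finite, convex and weak$^*$ lower semicontinuous, and it is differentiable with derivative $T$. So $g=f^*$ for a proper lower semicontinuous convex function $f$ on $X$, and
\[
x^*\in\partial f(x)\iff x=Tx^* .
\]

\emph{Step 2: closedness.} For a real sequence $t=(t_n)_{n\geq0}$ let
\[
\tau_m(t):=\gamma_m(t_m-t_{\pi(m)})-\sum_{\pi(n)=m}\gamma_n(t_n-t_m),
\]
where the first term is omitted for $m=0$. Then $x=Tx^*$ if and only if $x\in Y$ and
\[
\scal{x}{b_m^*}=\tau_m\big((\scal{b_n}{x^*})_{n\geq0}\big),\qquad\forall m\geq0 .
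\]
Each $\tau_m$ is a continuous function of finitely many coordinates. Hence $\partial f$ is closed.

\emph{Step 3: two formal solutions with a given midpoint.} Let $\xi$ and $\zeta$ be finitely supported sequences. We construct sequences $t^+,t^-$ with
\begin{equation}\label{e:t}
t^++t^-=2\zeta,\qquad\tau_m(t^\pm)=\xi_m\ \ (m\geq0),\qquad t_n^\pm=O(n^2).
\end{equation}
Put $\alpha_n:=2(\zeta_n-\zeta_{\pi(n)})$, and let $\kappa$ bound all $|\alpha_n|$ and $|\xi_m|$. We define increments $d_n^\pm$ recursively. Put $r^\pm:=-\xi_0$ if $m=0$, and $r^\pm:=\gamma_m(d_m^\pm)-\xi_m$ if $m\geq1$. For the children of $m$ set
\begin{align*}
d^+_{4m+1}&:=\kappa+\max\{r^+,0\},& d^+_{4m+2}&:=-\kappa+\min\{r^+,0\},\\
d^-_{4m+3}&:=\kappa+\max\{r^-,0\},& d^-_{4m+4}&:=-\kappa+\min\{r^-,0\},
\end{align*}
and determine the other four numbers from $d_n^++d_n^-=\alpha_n$. Since $|\alpha_n|\leq\kappa$, each of these other four is sent to $0$ by the corresponding $\gamma_n$. Therefore
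\[
\sum_{\pi(n)=m}\gamma_n(d_n^\pm)=r^\pm .
\]
The quantity $\max\{|d_n^+|,|d_n^-|\}$ grows by at most $3\kappa$ in each generation, so it is at most $3\kappa n$. Now $t_0^\pm:=\zeta_0$ and $t_n^\pm:=t_{\pi(n)}^\pm+d_n^\pm$ satisfy \eqref{e:t}.

\emph{Step 4: truncation.} Let $z^*\in Y^\perp$, and put
\[
x:=\sum_m\xi_mb_m,\qquad x^*:=z^*+\sum_n\zeta_nb_n^*,\qquad x^*_{N,\pm}:=z^*+\sum_{n\leq N}t_n^\pm b_n^* .
\]
For large $N$, the midpoint of $x^*_{N,+}$ and $x^*_{N,-}$ is $x^*$. Each $Tx^*_{N,\pm}$ is a finite combination of the $b_m$. By \eqref{e:t}, its $m$th coefficient equals $\xi_m$ when $4m+4\leq N$, and is $O(N^2)$ uniformly in $m$. Thus
\[
\|Tx^*_{N,\pm}-x\|=O(N^22^{-N/4})\longrightarrow0 .
\]
Since $x^*_{N,\pm}\in\partial f(Tx^*_{N,\pm})$, it follows that $x^*\in\conv\partial f(B_\varepsilon(x))$ for every $\varepsilon>0$.

The points $x$ considered here are dense in $Y$. The functionals $x^*$ form a subspace of $X^*$ that separates the points of $X$, and so is weak$^*$ dense. Hence $\widehat{\partial f}(y)=X^*$ for all $y\in Y$. Finally, $\widehat{\partial f}(y)=\varnothing$ for $y\notin Y$, because $\dom\partial f\subseteq Y$.
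\end{proof}

\end{document}
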